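# A short proof of convergence for the discrepancy-based parameter adaptation and stopping rule of Bredies and Zhariy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Zhariy proposed a rule which lowers the regularization parameter during the iterative minimization of a Tikhonov functional and stops according to the residual and a primal-dual gap. Their main theorem states that this rule is regularizing for linear problems in Hilbert spaces with a convex, coercive penalty. We give a short, self-contained proof under their assumptions on the problem and the solver. It covers geometric parameter sequences, which their proof uses, and more generally decreasing null sequences whose consecutive ratios are bounded away from zero. An example shows that this condition cannot simply be omitted. The proof compares the output with one explicit convex combination of a true solution and a Tikhonov minimizer. It needs no convergence theory for exact minimizers or for Morozov's principle, and it also bounds the error in the penalty at every noise level.

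AMS classification scheme numbers: 65J20, 47A52, 49M29.

Keywords: Tikhonov-type regularization, discrepancy principle, inexact minimization, primal-dual gap.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between Hilbert spaces, and suppose that $Ax=y^\dagger$ is to be solved from data $y^\delta$ with $\|y^\delta-y^\dagger\|\le\delta$. Tikhonov regularization with a penalty $\phi$ minimizes

$$T_\alpha^\delta(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\phi(x).$$

An iterative solver delivers only approximate minimizers. Bredies and Zhariy [1] use a primal-dual gap to decide when such an approximation justifies lowering $\alpha$ and when it justifies stopping. Their main result [1, Theorem 4.12] concerns the output $x(\delta)$. As $\delta\to0$, it converges weakly to the set of $\phi$-minimizing solutions $x^\dagger$, and $\phi(x(\delta))$ converges to $m=\phi(x^\dagger)$.

In this paper we derive that theorem from one inequality. Let $v$ minimize the Tikhonov functional for the last rejected parameter, and put

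$$z=x^\dagger+\frac{\delta}{\|Av-y^\delta\|+\delta}\,(v-x^\dagger).$$

Then $\|Az-y^\dagger\|\le\delta$, and convexity gives $\phi(z)\le m$ and

$$\phi(x(\delta))-m\le K\,\big(m-\phi(z)\big) \tag{1}$$

with an explicit constant $K$. The right-hand side tends to zero by weak compactness and lower semi-continuity, and the theorem follows.

We compare this with earlier work. The proof in [1] uses the continuity and monotonicity of the exact discrepancy to find an auxiliary parameter that obeys Morozov's principle. It then imports the limits $\alpha\to0$ and $\delta^2/\alpha\to0$ from [2, 3], proves convergence of the exact minimizers, and transfers it to the iterates by two-sided estimates. None of these steps is needed here.

We know of no other proof of the theorem itself, but two further routes are suggested by results on the sequential discrepancy principle for exact minimizers. Anzengruber, Hofmann and Mathé [4] establish the same two limits under a condition that rules out exact penalization. Hofmann and Mathé [5] bound $\alpha$ from below under a variational inequality with a concave index function, and Flemming [6] shows that such inequalities exist in great generality. The idea of using the last rejected parameter belongs to this literature, and our convex combination is the counterpart of the concavity argument in [5].

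The simplification over both routes is that $z$ has residual at most $\delta$ by construction. We therefore need not show that $\alpha\to0$ or that the rejected minimizers converge, and we need not construct an index function.

The remaining ingredients are classical. Ramm [7] admitted minimization errors of order $\delta^2$, for a quadratic penalty and an approximate minimizer whose residual has a prescribed value. For error bounds from duality gaps, see [1, 8, 9].

Section 2 lists the assumptions, and Section 3 contains the estimates for the gap. In Section 4 we state the rule, show that it terminates, and prove the theorem. Section 5 records quantitative consequences, and Section 6 concludes.

## 2. Basic Assumptions

The following hypotheses are those of [1, Section 2], where $X=\ell_2$. All spaces are real Hilbert spaces.

**Assumption 2.1.**

- (i) *The penalty $\phi:X\to[0,\infty]$ is proper, convex, lower semi-continuous and coercive.*
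- (ii) *Its only zero is $x=0$.*
- (iii) *The operator $A:X\to Y$ is linear and bounded.*
- (iv) *The equation $Ax=y^\dagger$ has a solution with finite penalty, and $\|y^\delta-y^\dagger\|\le\delta$ for each $\delta>0$.*

Convex lower semi-continuous functionals are weakly lower semi-continuous, so the sublevel sets of $\phi$ are weakly sequentially compact. Consequently, each $T_\alpha^\delta$ has a minimizer, and the set $\mathcal S^\dagger$ of solutions of $Ax=y^\dagger$ with least penalty is non-empty. We fix $x^\dagger\in\mathcal S^\dagger$ and write

$$m=\phi(x^\dagger),\qquad \rho(x)=\|Ax-y^\delta\|,\qquad p(x)=A^*(y^\delta-Ax).$$

Evaluation at $x^\dagger$ shows that

$$\min T_\alpha^\delta\le\tfrac12\delta^2+\alpha m. \tag{2}$$

As in [1], a sequence *converges weakly to $\mathcal S^\dagger$* if each subsequence has a further subsequence with a weak limit in $\mathcal S^\dagger$.

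**Assumption 2.2.** *For all $\alpha,\delta>0$ and every starting point $x_0$ with $\phi(x_0)<\infty$, a solver produces iterates $x_k=\mathcal P_k^{\alpha,\delta}(x_0)$, $k\ge1$, with the following properties.*

- (i) *For $r=T_\alpha^\delta-\min T_\alpha^\delta$, the values $r(x_k)$ are finite and tend to zero.*
- (ii) *There is a proper, convex, lower semi-continuous $\psi_\alpha:X\to[0,\infty]$, possibly depending on $\delta$ and $x_0$, such that*
  - (a) *$\psi_\alpha(0)=0$ and $\psi_\alpha\ge\alpha\phi$;*
  - (b) *every minimizer of $T_\alpha^\delta$ minimizes $\tilde T=\frac12\rho^2+\psi_\alpha$;*
  - (c) *$\tilde r=\tilde T-\min\tilde T$ satisfies $\tilde r(x_k)=r(x_k)$ for $k\ge1$;*
  - (d) *the conjugate $\psi_\alpha^*(q)=\sup_x\big(\langle q,x\rangle-\psi_\alpha(x)\big)$ is Lipschitz continuous on a set containing all $p(x_k)$ and $p(v)$, where $v$ is a minimizer of $T_\alpha^\delta$.*

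**Definition 2.3.** *The primal-dual gap is*

$$D(x)=\psi_\alpha(x)+\psi_\alpha^*(p(x))-\langle p(x),x\rangle\in[0,\infty].$$

*We put $d(x)=\sqrt{2D(x)}$.*

Both assumptions remain in force throughout.

## 3. Discrepancy Estimates

One computation provides both estimates that we need.

**Lemma 3.1.** *Let $v$ minimize $T_\alpha^\delta$. For every $x\in X$,*

$$\|A(x-v)\|\le d(x). \tag{3}$$

*If $x=x_k$ with $k\ge1$, then also*

$$2\alpha\,\big(\phi(x)-m\big)\le\delta^2+d(x)^2-\rho(x)^2. \tag{4}$$

*Proof.* By (b), the point $v$ minimizes $\tilde T$. Insert $v$ into the supremum defining $\psi_\alpha^*(p(x))$ and expand the squares:

$$D(x)\ge\psi_\alpha(x)-\psi_\alpha(v)+\langle Ax-y^\delta,A(x-v)\rangle=\tilde r(x)+\tfrac12\|A(x-v)\|^2.$$

Both terms on the right are non-negative, so (3) holds and $\tilde r(x)\le D(x)$. For $x=x_k$ with $k\ge1$, property (c) and (2) now give $T_\alpha^\delta(x)\le\frac12\delta^2+\alpha m+D(x)$. This is (4). $\square$

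## 4. A Regularizing Discrepancy Principle

Fix $\tau>1$, $\sigma>0$ and $0<\kappa<1$. Put $a=\sqrt\tau$ and $b=\sqrt{(1+\sigma)\tau}$, so that $1<a<b$.

**Definition 4.1** (The rule of Bredies and Zhariy). If $\|y^\delta\|\le a\delta$, return $x(\delta)=0$ and $\alpha(\delta)=\delta$. Otherwise, set $x_{0,0}=0$ and choose a positive decreasing null sequence $(\alpha_n)$, which may depend on $\delta$ and $y^\delta$, such that

$$\sqrt{2\psi_{\alpha_0}^*(A^*y^\delta)}<\|y^\delta\|-a\delta \tag{5}$$

and

$$\alpha_{n+1}\ge\kappa\alpha_n\qquad(n\ge0). \tag{6}$$

In stage $n=0,1,\dots$, let $x_{n,k}=\mathcal P_k^{\alpha_n,\delta}(x_{n,0})$ for $k\ge1$, and let $d_n$ be the function $d$ for this run of the solver. Examine $x=x_{n,k}$ for $k=0,1,\dots$ until one of the following tests succeeds.

- *Refinement.* If
$$\rho(x)-d_n(x)>a\delta, \tag{7}$$
begin stage $n+1$ with $x_{n+1,0}=x$.
- *Stopping.* If (7) fails and
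$$\big(\rho(x)+d_n(x)\big)^2+d_n(x)^2\le b^2\delta^2, \tag{8}$$
return $x(\delta)=x$ and $\alpha(\delta)=\alpha_n$.

Conditions (5), (7) and (8) are conditions (25)–(27) of [1] in our notation. Condition (6) includes the geometric sequence $\alpha_n=\kappa^n\alpha_0$. That sequence is introduced in [1] as the usual choice and is relied upon in the proof of [1, Lemma 4.10]. Example 4.7 shows that arbitrary null sequences cannot be allowed.

Condition (5) says exactly that $x_{0,0}=0$ passes (7). Thus the rule never stops in stage $0$.

**Lemma 4.2.** *Every starting point satisfies $\phi(x_{n,0})\le m$. If stage $n$ ends by refinement and $v$ minimizes $T_{\alpha_n}^\delta$, then*

$$\rho(v)>a\delta\qquad\text{and}\qquad \rho(v)^2-\delta^2\le2\alpha_n\,\big(m-\phi(v)\big). \tag{9}$$

*Proof.* A starting point is either $0$ or an earlier iterate $x=x_{j,k}$, $k\ge1$, that passed (7) in stage $j$. In the latter case $\rho(x)^2>\delta^2+d_j(x)^2$, so $\phi(x)\le m$ by (4). The first inequality in (9) follows from (3), (7) and the triangle inequality. The second is (2). $\square$

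The next proposition shows that the rule produces an output. It has no other role in the convergence proof.

**Proposition 4.3** (Well-definition). *Let $\|y^\delta\|>a\delta$. Then (5) holds for all sufficiently large $\alpha_0$, and the rule stops after finitely many steps.*

*Proof.* *Choice of $\alpha_0$.* Let $g=A^*y^\delta$ and $\varepsilon>0$. By weak compactness and Assumption 2.1(ii), there is $c>0$ such that $\phi(x)\ge c$ whenever $\langle g,x\rangle=\varepsilon$. If $s=\langle g,x\rangle\ge\varepsilon$, convexity gives $c\le\phi(\varepsilon x/s)\le\varepsilon\phi(x)/s$. For $\alpha\ge\varepsilon/c$ it follows that $\langle g,x\rangle-\alpha\phi(x)\le\varepsilon$ for all $x$. Hence $\psi_\alpha^*(g)\le\varepsilon$ by (a), and a small $\varepsilon$ gives (5).

*Each stage ends.* Its starting point is admissible by Lemma 4.2. Drop the index $n$ and take $v$ as in (d). The first-order condition for $v$ to minimize $\tilde T$ [10, Chapter II] reads

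$$\psi_\alpha(x)\ge\psi_\alpha(v)+\langle p(v),x-v\rangle\qquad\text{for all }x\in X.$$

It gives $D(v)=0$ and $\tilde r(x)\ge\frac12\|A(x-v)\|^2$. Since $\tilde r(x_k)=r(x_k)\to0$, we obtain $Ax_k\to Av$ and then $\psi_\alpha(x_k)\to\psi_\alpha(v)$. Together with (d), this yields

$$D(x_k)=\psi_\alpha(x_k)+\psi_\alpha^*(p(x_k))+\langle Ax_k-y^\delta,Ax_k\rangle\to D(v)=0.$$

If (7) never holds, then $\lim_k\rho(x_k)\le a\delta<b\delta$, so (8) eventually holds.

*There are finitely many stages.* By (9), refinement in stage $n$ requires $(a^2-1)\delta^2\le2\alpha_nm$. This fails for large $n$. $\square$

The passage to the limit uses only the following standard observation.

**Lemma 4.4.** *If $Au_i\to y^\dagger$ and $\limsup_i\phi(u_i)\le m$, then $\phi(u_i)\to m$ and $(u_i)$ converges weakly to $\mathcal S^\dagger$.*

*Proof.* By coercivity, each subsequence has a further subsequence with a weak limit $u$, and $Au=y^\dagger$. Along it,

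$$m\le\phi(u)\le\liminf\phi(u_i)\le\limsup\phi(u_i)\le m.$$

Both claims follow. $\square$

We can now prove the main theorem of [1].

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, and let $x(\delta)$ be given by Definition 4.1. Then $\phi(x(\delta))\to\phi(x^\dagger)$ as $\delta\to0$, and $x(\delta_i)$ converges weakly to $\mathcal S^\dagger$ for every sequence $\delta_i\to0$.*

*Proof.* Put $K=(1+b^2)/(\kappa(a-1))$. We claim that for each $\delta>0$ there is $z=z(\delta)$ with

$$\|Az-y^\dagger\|\le\delta,\qquad\phi(z)\le m,\qquad\phi(x(\delta))-m\le K\,\big(m-\phi(z)\big). \tag{10}$$

If $\|y^\delta\|\le a\delta$, then $x(\delta)=0$ and we take $z=x^\dagger$. Otherwise $x(\delta)=x_{n,k}$ with $n\ge1$, and

$$\phi(x(\delta))-m\le(1+b^2)\,\frac{\delta^2}{2\alpha_n}. \tag{11}$$

This follows from (4) and (8) if $k\ge1$, and from Lemma 4.2 if $k=0$.

Let $v$ minimize $T_{\alpha_{n-1}}^\delta$, and set

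$$t=\frac{\delta}{\rho(v)+\delta},\qquad z=(1-t)x^\dagger+tv.$$

Then $\|Az-y^\dagger\|=t\|Av-y^\dagger\|\le\delta$. Stage $n-1$ ended by refinement, so convexity, (9) and (6) give

$$m-\phi(z)\ \ge\ t\,\big(m-\phi(v)\big)\ \ge\ t\,\frac{\rho(v)^2-\delta^2}{2\alpha_{n-1}}\ =\ \frac{\delta\,(\rho(v)-\delta)}{2\alpha_{n-1}}\ \ge\ \kappa(a-1)\,\frac{\delta^2}{2\alpha_n}. \tag{12}$$

Inequalities (11) and (12) prove (10).

Now let $\delta_i\to0$. Lemma 4.4, applied to $z(\delta_i)$, shows that $\phi(z(\delta_i))\to m$. Hence $\limsup_i\phi(x(\delta_i))\le m$ by (10). In both branches of the rule $\rho(x(\delta))\le b\delta$, so

$$\|Ax(\delta)-y^\dagger\|\le(b+1)\delta. \tag{13}$$

Lemma 4.4 therefore applies to $x(\delta_i)$ and gives the assertion. $\square$

The strong convergence statement [1, Corollary 4.14] follows at once.

**Corollary 4.6.** *Suppose in addition that $\mathcal S^\dagger=\{x^\dagger\}$, and that $u_i\rightharpoonup u$ and $\phi(u_i)\to\phi(u)<\infty$ together imply $\phi(u_i-u)\to0$. Then $\phi(x(\delta)-x^\dagger)\to0$ as $\delta\to0$.*

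*Proof.* By Theorem 4.5, the hypothesis applies to $u_i=x(\delta_i)$ and $u=x^\dagger$ whenever $\delta_i\to0$. $\square$

**Example 4.7** (The theorem fails without (6)). Let $X=Y=\ell_2$ with orthonormal basis $e_0,e_1,\dots$. Take $\phi=\frac12\|\cdot\|^2$, $\psi_\alpha=\alpha\phi$, and a solver that returns the exact minimizer for every $k\ge1$. Put $\alpha_0=4$ and $Ae_0=e_0=y^\dagger$. For $j\ge1$, put

$$\alpha_j=2^{-4^j},\qquad\delta_j=\sqrt{\alpha_j},\qquad Ae_j=\delta_je_j,\qquad y^{\delta_j}=e_0+\delta_je_j.$$

Both assumptions hold, and $m=\frac12$. Fix a large $j$. Then (5) holds, because its left-hand side is at most $\frac12\|y^{\delta_j}\|$. The minimizer in stage $n$ is

$$v_n=\frac{1}{1+\alpha_n}\,e_0+\frac{\alpha_j}{\alpha_j+\alpha_n}\,e_j.$$

The points $0,v_0,\dots,v_{j-1}$ have residual at least $\alpha_{j-1}/2$. This exceeds $b\delta_j=b\alpha_{j-1}^2$, so none of them passes (8). On the other hand, $\rho(v_j)^2\le\alpha_j^2+\delta_j^2/4\le\delta_j^2$, so (3) excludes refinement in stage $j$. Since $d_j(v_j)=0$, the output is $v_j$. Thus $\phi(x(\delta_j))\to\frac58\ne m$.

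## 5. Convergence Rates

The proof above is quantitative. Define

$$\omega(\delta)=m-\min\{\phi(u):\|Au-y^\dagger\|\le\delta\}\in[0,m].$$

The minimum exists by weak compactness, and Lemma 4.4 applied to the minimizers shows that $\omega(\delta)\to0$ as $\delta\to0$. The function $m-\omega$ is the value function of the residual method [11]. Bounds on the decrease of the penalty in terms of the residual serve as smoothness conditions in [12].

**Corollary 5.1.** *In the situation of Theorem 4.5, for every $\delta>0$,*

$$-(b+1)\,\omega(\delta)\le\phi(x(\delta))-m\le K\,\omega(\delta),\qquad K=\frac{1+b^2}{\kappa(a-1)}.$$

*If $\|y^\delta\|>a\delta$, then moreover $\delta^2/\alpha(\delta)\le2\omega(\delta)/(\kappa(a-1))$.*

*Proof.* Since $m-\phi(z)\le\omega(\delta)$, the upper bounds follow from (10) and (12). By (13), the point $u=x^\dagger+(x(\delta)-x^\dagger)/(b+1)$ satisfies $\|Au-y^\dagger\|\le\delta$. Convexity then gives

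$$m-\omega(\delta)\le\phi(u)\le m+\frac{\phi(x(\delta))-m}{b+1},$$

which is the lower bound. $\square$

We also recover, with a different constant, the upper estimate of [1, Proposition 5.8], on which the rates for this rule in [1] rest. Let

$$M(\varepsilon,E)=\sup\{\|u\|:\|Au\|\le\varepsilon,\ \phi(u)\le E\}.$$

**Corollary 5.2.** *Suppose in addition that $\phi$ is even and that $\phi(u+u')\le Q(\phi(u)+\phi(u'))$ for some $Q\ge1$ and all $u,u'$. If $A\bar x=y^\dagger$ and $\phi(\bar x)\le E$, then*

$$\|x(\delta)-\bar x\|\le M\big((b+1)\delta,\ Q(K+2)E\big).$$

*Proof.* By (10), $\phi(x(\delta))\le(K+1)m\le(K+1)E$. Hence $\phi(x(\delta)-\bar x)\le Q(K+2)E$. Combine this with (13). $\square$

## 6. Conclusions

The regularizing property of the rule comes from two estimates on the same scale $\delta^2/\alpha$. Stopping ensures that the penalty of the output exceeds $m$ by at most a multiple of this quantity. The preceding refinement yields a point with residual at most $\delta$ whose penalty lies below $m$ by at least another multiple of it. Lower semi-continuity forces this deficit to vanish as $\delta\to0$, and so the excess vanishes too.

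## References

[1] Bredies K and Zhariy M 2012 A discrepancy-based parameter adaptation and stopping rule for minimization algorithms aiming at Tikhonov-type regularization *SFB-Report* 2012-015 (Graz)

[2] Bonesky T 2009 Morozov's discrepancy principle and Tikhonov-type functionals *Inverse Problems* **25** 015015

[3] Anzengruber S W and Ramlau R 2010 Morozov's discrepancy principle for Tikhonov-type functionals with nonlinear operators *Inverse Problems* **26** 025001

[4] Anzengruber S W, Hofmann B and Mathé P 2014 Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces *Applicable Analysis* **93** 1382–1400

[5] Hofmann B and Mathé P 2012 Parameter choice in Banach space regularization under variational inequalities *Inverse Problems* **28** 104006

[6] Flemming J 2017 There always is a variational source condition for nonlinear problems in Banach spaces *Preprint* arXiv:1709.05809

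[7] Ramm A G 2004 A new discrepancy principle *Preprint* arXiv:math/0408191

[8] Fercoq O, Gramfort A and Salmon J 2015 Mind the duality gap: safer rules for the Lasso *Proc. 32nd Int. Conf. on Machine Learning* 333–342

[9] Aubin-Frankowski P-C and De Castro Y 2026 Fenchel–Young duality gaps: certified early stopping for regularized inverse problems *Preprint* arXiv:2609.17629

[10] Ekeland I and Temam R 1976 *Convex Analysis and Variational Problems* (Amsterdam: North-Holland)

[11] Grasmair M, Haltmeier M and Scherzer O 2009 The residual method for regularizing ill-posed problems *Preprint* arXiv:0905.1187

[12] Kindermann S 2016 Convex Tikhonov regularization in Banach spaces: new results on convergence rates *J. Inverse Ill-Posed Probl.* **24** 341–350
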